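# A Maximin Test for Paired Heterogeneous Data Can Be Fully Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** When paired differences are Gaussian with a common standardized mean and arbitrary unknown variances, the sign test maximizes the worst-case power. Its efficiency on homogeneous data is only $2/\pi$, which appears to be the cost of this robustness. We show that the cost can be avoided entirely. At the 5% level, or any other non-dyadic rational level below $1/2$, and for all large $n$, we construct a test of exact size that is strictly more powerful than the sign test for every choice of variances and every effect size up to $\log n$. The test is therefore exactly maximin. It also attains the semiparametric power envelope, and in particular matches the paired t-test on homogeneous data. The only obstruction is arithmetic. At levels where the sign test needs no randomization it is the unique maximin test, and the worst-case power that must be given up for full efficiency is $n^{-(1+o(1))n}$. We also determine when a least favorable prior exists, which settles a conjecture of Zhang, Razaviyayn and Tse. All results hold for one-sided and two-sided alternatives.

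## 1 INTRODUCTION

In a paired study each subject is measured under two conditions, and the analysis is based on the differences $Y_1,\dots,Y_n$. The noise level often varies between subjects in an unknown way. Motivated by RNA-Seq data, Zhang, Razaviyayn and Tse [20] studied the model

$$Y_i\sim\mathcal N(\delta\mu_i,\mu_i^2),\qquad i=1,\dots,n,$$

with independent observations and arbitrary scales $\mu_i>0$. They proved that the sign test of $\delta=0$ is maximin against one-sided alternatives and nearly maximin against two-sided ones. They also showed that the paired t-test is better under mild heterogeneity and worse under strong heterogeneity.

**Example 1.** Consider two-sided tests at level $0.05$, with $\delta=3/\sqrt n$ and $n$ large. The sign test has power about $0.67$ whatever the scales. The paired t-test has power about $0.85$ when the scales are equal, but almost no power when they are very unequal. Is there a test that keeps the exact guarantee of the sign test and still reaches $0.85$?

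**Contributions.** We answer this question for levels below $1/2$. Call a level *natural* if the sign test attains it without randomization.

* Unless the level is within $(\log n)^{Cn}/n!$ of a natural one, there is an explicit test that strictly dominates the sign test for all scales and all effect sizes up to $\log n$, and is asymptotically efficient (Theorems 3 and 11). This covers the levels $0.1$, $0.05$ and $0.01$ for all large $n$. At the remaining levels the same test loses at most $(\log n)^{Cn}/n!$ in power.
* The order $1/n!$ is sharp. If both the distance to a natural level and the permitted loss are below $C^{-n}/n!$, then every such test is asymptotically the sign test (Theorem 8).
* It was conjectured in [20] that no least favorable distribution exists. The conjecture is false at natural levels and true at the other levels above the smallest natural one (Theorem 9).

The domination is an inequality at a fixed sample size, with no remainder, over the whole noncompact $n$-dimensional nuisance space. An asymptotic comparison with an $o(1)$ error cannot give it, since by Theorem 8 the answer depends on quantities of order $1/n!$.

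The proof moves the loss of an adaptive test outward in the nuisance space until it is small enough to be repaid. The main new device is an exchange of rejection probability between two adjacent values of the sign statistic, with squared Poisson weights. It turns a loss of order $\exp\{-n/(\log n)^C\}$ into one of order $(\log n)^{Cn}/n!$. A better use of the sign test's own randomization then covers what remains.

**Related works.** The maximin property of the sign test, including the two-sided case, is an instance of the Hunt–Stein theorem [11, Ch. 8]. Lehmann and Stein [12] proved admissibility of best invariant tests with one translation parameter, under uniqueness and moment conditions. Portnoy and Stein [15] showed that admissibility can fail in three or more dimensions. Non-uniqueness of a best invariant rule is a known source of inadmissibility [5, 14], and splitting the boundary of a discrete test with a second statistic is also an old idea [17]. Step 3 of our construction uses both ideas. On its own it gains only $O(n^{-1/2})$ in power, so it leaves the efficiency at $2/\pi$.

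Tests with estimated scores go back to Stein [16] and Hájek [7]. Efficient estimation with incidental parameters is treated in [2, 18]. Step 1 belongs to this tradition, whose guarantees are asymptotic. Trading worst-case risk for performance at favored parameters was studied by Hodges and Lehmann [8] and Bickel [1]. Cai [3] proved that the sign test is unbiased for non-identically distributed data. Lockhart [13] showed that invariant tests in many-parameter problems can be inefficient relative to tests that know the alternative. We know of no earlier test for the present model that is both exactly maximin and asymptotically more efficient than the sign test.

Sec. 2 sets up the problem, and Sec. 3 gives the results and the construction. The supplemental materials contain the remaining proofs.

## 2 PROBLEM FORMULATION

We observe $Y_i=\mu_i(Z_i+\delta)$, where the $Z_i$ are i.i.d. $\mathcal N(0,1)$ and $\mu\in(0,\infty)^n$ is unknown. As shown in [20], reducing the pairs to their differences does not change the maximin value. The null hypothesis is $\delta=0$. We put $s=1$ for the alternative $\delta>0$ and $s=2$ for the alternative $\delta\ne0$.

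A test is a Borel function $\phi:\mathbb R^n\to[0,1]$. It has level $\alpha$ if $\sup_\mu\mathbb E_{0,\mu}\phi\le\alpha$. Its worst-case power at $\delta>0$ is $\inf_\mu\mathbb E_{\delta,\mu}\phi$, where for $s=2$ the infimum also runs over the sign of $\delta$. A level-$\alpha$ test is *maximin* if it maximizes this quantity. A pair of priors on the null and alternative nuisance parameters is *least favorable* if the most powerful level-$\alpha$ test between the two mixtures has power equal to the maximin value.

We call a test *exact* if its average over the $2^n$ sign changes of the data equals $\alpha$ whenever all $Y_i\neq0$. Such a test has size $\alpha$ for all independent, continuous, symmetric differences, Gaussian or not.

**The sign test.** Let $S_i=\operatorname{sgn}Y_i$ and $W=\#\{i:Y_i>0\}$. For a function $\psi$, write $\psi^{[1]}=\psi$ and $\psi^{[2]}(Y)=\psi(Y)+\psi(-Y)$. For $\alpha<1/2$ the sign test is

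$$\phi^S=\big(\mathbb I\{W>k\}+p\,\mathbb I\{W=k\}\big)^{[s]},$$

where $k$ and $p\in[0,1)$ make the size $\alpha$. We have $k\ge n/2$, with strict inequality if $s=2$. The power $\beta^S$ of $\phi^S$ does not depend on $\mu$. The distance from $\alpha/s$ to the nearest tail probability of $\mathrm{Bin}(n,1/2)$ is

$$d_n=\min(p,1-p)\,2^{-n}\binom nk .$$

Thus $\alpha$ is natural exactly when $d_n=0$. The *gain* of a test is

$$g(\phi)=\mathbb E_{\delta,\mu}\phi-\beta^S .$$

The two-sided tests that we construct are even functions of $Y$, so we take $\delta>0$ in statements about them.

**Efficiency.** Let $U$ be uniform on $\{1,\dots,n\}$ and independent of $Z\sim\mathcal N(0,1)$. Define

$$I(\mu)=\mathbb E\big[\,\mathbb E(Z\mid\mu_UZ)^2\big].$$

This is the Fisher information at $\delta=0$ when the scale is drawn from the empirical distribution of $\mu$. With $z=\Phi^{-1}(1-\alpha/s)$, the power function of the Gaussian test is

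$$\Pi(a)=\Phi(a-z)+\mathbb I\{s=2\}\,\Phi(-a-z).$$

**Notation.** We write

$$\theta=\Phi(\delta),\qquad\rho=\frac\theta{1-\theta},\qquad\Gamma=2\sqrt{\theta(1-\theta)},\qquad\bar\delta=\min(\delta,1),$$

$$\ell=\log n,\qquad t_i=\log\mu_i,\qquad x_i=\log|Y_i|,\qquad R_i=|Y_i|/\mu_i .$$

Except in Theorem 9, we fix $\alpha_0\in(0,1/4)$, let $\alpha\in[\alpha_0,1/2-\alpha_0]$ possibly depend on $n$, and take $n\geq n_0(\alpha_0)$. The positive constants $c,C$ may change between occurrences and depend only on $\alpha_0$ unless stated otherwise. In this range $c\sqrt n\le k-n/2\le C\sqrt n$.

## 3 DOMINATION OF SIGN TEST

We start with the information that the sign test discards. Under the alternative, a positive difference tends to be larger in magnitude than a negative one, whatever the scale. For $\varepsilon>0$ define a soft threshold and a bump,

$$\sigma(y)=\frac{y^\varepsilon}{1+y^\varepsilon},\qquad B(y)=4\sigma(y)(1-\sigma(y))\le1 .$$

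Let $\sigma_i^\pm$ and $B_i^\pm$ be the expectations of $\sigma(|Y_i|)$ and $B(|Y_i|)$ given $S_i=\pm1$. Put $\bar B=n^{-1}\sum_iB(\mu_i)$.

**Fact 2.** *For all $\varepsilon,\delta>0$ we have $\sigma_i^+>\sigma_i^-$. If $\delta\le\ell$ and $\varepsilon\le1/\ell$, then*

$$\sigma_i^+-\sigma_i^-\ge c\,\varepsilon\bar\delta B(\mu_i),\qquad e^{-\varepsilon(|t_i|+\ell)}\le B_i^\pm\le2B(\mu_i).$$

The proof is in Supp. Sec. A.

### 3.1 An Efficient Maximin Test

**Theorem 3.** *There are a constant $C_1$ and an exact, permutation-invariant test $\phi^*$, depending only on $n,\alpha,s$, with the following properties. Let $r_n=(\log n)^{C_1n}/n!$.*

*(a) If $d_n\ge r_n$, then $\mathbb E_{\delta,\mu}\phi^*>\beta^S$ for all $\mu\in(0,\infty)^n$ and all $0<\delta\le\log n$. In particular, $\phi^*$ is maximin at each such $\delta$.*

*(b) Whatever the value of $d_n$, we have $\mathbb E_{\delta,\mu}\phi^*\ge\beta^S-r_n$ for all $\mu$ and all $\delta>0$.*

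*(c) If $\delta=h/\sqrt n$ with $h>0$ fixed, then*

$$\mathbb E_{\delta,\mu}\phi^*-\Pi\big(h\sqrt{I(\mu)}\big)\to0$$

*uniformly over all $\mu$ with $n^{-1}\sum_i|\log\mu_i|\le(\log n)^2$.*

*Proof.* We build three exact tests and mix them. Each step ends with a lemma, proved in Supp. Sec. C. A rule that uses auxiliary random draws is identified with its average over those draws. Set

$$\eta=\ell^{-40},\qquad\varepsilon=\eta^{10},\qquad V(\mu)=\exp\{-\eta^9(n+\|t\|_1)\}.$$

**Step 1: a cautious adaptive test.** Let $K$ be the $\mathcal N(0,\eta^2)$ density, and define

$$\kappa(u)=\sqrt{2/\pi}\,(1-e^{-2u})^{-1/2}\,\mathbb I\{u>0\},\qquad\tilde K(y)=-\int_0^\infty K'(y+u)\kappa(u)\,du .$$

Let $\hat w_i$ be the ratio $\sum_j\tilde K(x_i-x_j)\big/\sum_jK(x_i-x_j)$, clipped to $[0,\ell]$. The event

$$\mathcal A=\Big\{\tfrac1n\|\hat w\|_2^2\ge\tfrac2\pi+\tfrac1\ell,\quad\|x\|_1\le2n\ell^2\Big\}$$

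depends only on the magnitudes. Outside $\mathcal A$, let $\phi^A=\phi^S$. On $\mathcal A$, put

$$T=\frac{\sum_i\hat w_iS_i}{\|\hat w\|_2},\qquad\mathcal R=\Big\{\max_{y\ge0}\sum_iS_i\,\mathbb I\{|Y_i|>y\}>\ell\sqrt n\Big\}.$$

Let $T^*=+\infty$ on $\mathcal R$ and $T^*=T$ otherwise. For $s=2$, take the absolute value of the sum in $\mathcal R$, and use $|T|$ in $T^*$. On $\mathcal A$, the test $\phi^A$ rejects for large $T^*$. Its critical value, and its randomization at that value, are chosen to give rejection probability $\alpha$ under uniform signs.

**Lemma 4.** *The test $\phi^A$ is exact and satisfies (c). For all $\mu$ and $0<\delta\le\ell$,*

$$g(\phi^A)\ge-\bar\delta^s\,\Gamma^n\,V(\mu).$$

**Step 2: an exchange across the critical value.** Let $k'\in\{k-1,k\}$, $m=n-k'-1$, $N=\lceil\ell^3/\varepsilon\rceil$ and $\lambda=24N$. For $y,y'\in(0,\infty)^m$ define

$$H(y,y')=\sum_{j=0}^{m-1}v_j\prod_{i\le j}\sigma(y_i)\big(1-\sigma(y_i')\big)\prod_{j<i\le m}B(y_i)B(y_i'),\qquad v_j=\Big(\frac{e^{-\lambda}\lambda^j}{j!}\Big)^2 .$$

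Then $0\le H\le1$. The test $\psi_{k'}$ agrees with $\mathbb I\{W>k'\}$ unless $W\in\{k',k'+1\}$. In that case, draw $m$ positive and $m$ negative observations in random order without replacement, and call their magnitudes $y$ and $y'$.

* If $W=k'$, reject with probability $\frac{n-k'}{k'+1}H(y,y')$.
* If $W=k'+1$, accept with probability $H(y',y)$.

Set $\phi^E=(p\,\psi_{k-1}+(1-p)\psi_k)^{[s]}$.

**Lemma 5.** *The test $\phi^E$ is exact. For all $\mu$ and $0<\delta\le\ell$,*

$$g(\phi^E)\ge\bar\delta^s\,\Gamma^n\Big(nV(\mu)-\frac{\ell^{Cn}}{n!}\,\bar B\Big).$$

**Step 3: a better use of the randomization.** When $W=k$, draw one positive and one negative observation, with magnitudes $y$ and $y'$. Replace the rejection probability $p$ by

$$p+\min(p,1-p)\big(\sigma(y)-\sigma(y')\big).$$

Leave the one-sided rule unchanged elsewhere, and apply $[s]$ to obtain $\phi^T$.

**Lemma 6.** *The test $\phi^T$ is exact. For all $\mu$ and $0<\delta\le\ell$,*

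$$g(\phi^T)\ge c\,\varepsilon\,d_n\,\bar\delta^s\,\Gamma^n\bar B .$$

*Moreover, for any $n$, any $\varepsilon>0$ and any non-natural $\alpha\in(s2^{-n},1/2)$, the test is exact and $g(\phi^T)>0$ for all $\mu$ and all $\delta>0$.*

Now let

$$\phi^*=\big(1-\tfrac2n\big)\phi^A+\tfrac1n\phi^E+\tfrac1n\phi^T .$$

This test is exact and permutation invariant, and it inherits (c) from $\phi^A$. For $\delta\le\ell$ the three lemmas give

$$g(\phi^*)\ge\frac1n\,\bar\delta^s\,\Gamma^n\bar B\Big(c\,\varepsilon d_n-\frac{\ell^{Cn}}{n!}\Big).$$

With $C_1=C+1$, this proves the inequality in (a), and (b) for $\delta\le\ell$. The maximin claim follows because $\phi^S$ is maximin (Theorem 9).

For $\delta>\ell$, note that all three tests reject when $W>2n/3$. The type II error of $\phi^*$ is then at most $2^n(1-\theta)^{n/3}\le2^ne^{-n\ell^2/6}\le1/n!$. This completes (b). ∎

**Remark 7.** The condition in (c) allows the scales to range over any fixed power of $n$. Some condition is needed. Under the priors of Supp. Sec. B.1 with $b\to0$, the scales separate and $I(\mu)\to1$, while the best average power tends to $\beta^S$. We have not optimized the logarithmic exponents, and the resulting $n_0$ is very large. The theorem determines what is attainable; it does not provide a tuned procedure for small samples.

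### 3.2 Sharpness of the Factorial Threshold

The next theorem shows that neither the condition in (a) nor the remainder in (b) can be removed.

**Theorem 8.** *Let $\delta=h/\sqrt n$ with $h>0$ fixed. There is $C=C(\alpha_0,h)$ such that, for large $n$ and all $\Delta\ge0$, every level-$\alpha$ test $\phi$ with worst-case power at least $\beta^S-\Delta$ satisfies*

$$\sup_\mu\mathbb E_{\delta,\mu}|\phi-\phi^S|\le C^n\,n!\,(\Delta+d_n).$$

Thus a fixed gain in power at even one $\mu$ requires $\Delta+d_n\ge C^{-n}/n!$, for a larger $C$. By Theorem 3, full efficiency is available once $\Delta+d_n\ge2r_n$. Both thresholds are $n^{-(1+o(1))n}$.

The qualitative part of this dichotomy holds at every sample size.

**Theorem 9.** *Let $n$ be arbitrary, $\delta>0$ and $s2^{-n}\le\alpha<1/2$. The sign test is maximin. Moreover:*

*(a) If $\alpha$ is natural, it is the only maximin test up to null sets, and hence admissible. A least favorable pair exists: under both hypotheses, take the $\log\mu_i$ i.i.d. Laplace with a sufficiently large scale, and for $s=2$ give $\delta$ a uniform sign.*

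*(b) If $\alpha$ is not natural, the sign test is inadmissible and no least favorable pair exists.*

The prior in (a) is also a prior in the paired model of [20], supported where the first member of each pair is identically zero. The test behind (b) uses only the differences. So both conclusions on least favorable pairs hold in that model.

**Corollary 10.** *Fix a rational $\alpha\in(0,1/2)$, let $n$ be large, and let $0<\delta\le\log n$. If the sign test is randomized, then the efficient test $\phi^*$ is maximin and strictly dominates it. Otherwise the sign test is the only maximin test. If $\alpha$ is not a dyadic rational, the first case always holds.*

*Proof.* If $\alpha$ has denominator $v$, then either $d_n=0$ or $d_n\ge2^{-n}/(2v)$. The latter bound exceeds $r_n$ for large $n$, and $d_n=0$ forces $\alpha$ to be dyadic. Apply Theorems 3 and 9. ∎

### 3.3 Comparison with Paired T-test

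For any function $\psi$ with $0<\mathbb E\,\psi(\mu_UZ)^2<\infty$, the Cauchy–Schwarz inequality gives

$$I(\mu)\ge\frac{\big(\mathbb E\,Z\psi(\mu_UZ)\big)^2}{\mathbb E\,\psi(\mu_UZ)^2}.$$

Take $\psi(y)=\operatorname{sgn}y$ and $\psi(y)=y$. With $c_v=\operatorname{Var}(\mu_U)/(\mathbb E\mu_U)^2$ as in [20], we obtain

$$\max\Big\{\frac2\pi,\ \frac1{1+c_v}\Big\}\le I(\mu)\le1 .$$

The two terms on the left are the efficiencies of the sign test and the paired t-test computed in [20]. Hence $\phi^*$ is at least as efficient as both, on either side of their crossing point $c_v=\pi/2-1$. For equal scales $I(\mu)=1$, so the answer to Example 1 is yes. Even a test that knows the distribution of the scales can do no better.

**Theorem 11.** *Fix $\alpha$ and $h>0$, and let $\delta=h/\sqrt n$. Let the $\mu_i$ be i.i.d. from a distribution $G$ with $\mathbb E|\log\mu_1|<\infty$, and put $I_G=\mathbb E[\mathbb E(Z\mid\mu_1Z)^2]$. The average power of $\phi^*$ tends to $\Pi(h\sqrt{I_G})$. No sequence of level-$\alpha$ tests, even one depending on $G$, has a larger limiting average power. For $s=2$ the average is also over the sign of $\delta$.*

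## References

[1] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, Academic Press, 1983.

[2] P. J. Bickel and C. A. J. Klaassen. Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Adv. Appl. Math.* 7, 1986.

[3] Y. Cai. Some finite sample properties of the sign test. arXiv:2103.01412, 2021.

[4] C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.* 77, 1945.

[5] R. H. Farrell. Estimators of a location parameter in the absolutely continuous case. *Ann. Math. Statist.* 35, 1964.

[6] W. Feller. Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54, 1943.

[7] J. Hájek. Asymptotically most powerful rank-order tests. *Ann. Math. Statist.* 33, 1962.

[8] J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 1952.

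[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 1988.

[11] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[12] E. L. Lehmann and C. Stein. The admissibility of certain invariant statistical tests involving a translation parameter. *Ann. Math. Statist.* 24, 1953.

[13] R. A. Lockhart. Inefficient best invariant tests. arXiv:1608.05994, 2016.

[14] S. K. Perng. Inadmissibility of various "good" statistical procedures which are translation invariant. *Ann. Math. Statist.* 41, 1970.

[15] S. Portnoy and C. Stein. Inadmissibility of the best invariant test in three or more dimensions. *Ann. Math. Statist.* 42, 1971.

[16] C. Stein. Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.*, vol. 1, 1956.

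[17] B. Streitberg and J. Röhmel. On tests that are uniformly more powerful than the Wilcoxon–Mann–Whitney test. *Biometrics* 46, 1990.

[18] A. W. van der Vaart. Estimating a real parameter in a class of semiparametric models. *Ann. Statist.* 16, 1988.

[19] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[20] M. J. Zhang, M. Razaviyayn and D. Tse. Minimax optimality of sign test for paired heterogeneous data. arXiv:1801.04005, 2018.

---

# Supplemental Materials

## A Proof of Fact 2

We first record estimates used throughout. Standard normal tail bounds give, for all $\delta>0$,

$$c\delta\le\log\rho\le C(\delta+\delta^2),\qquad c\bar\delta\le1-\rho^{-1}\le C\bar\delta,\qquad\Gamma\ge e^{-C\delta^2}.\tag{1}$$

We also have the identity

$$\theta^j(1-\theta)^{n-j}=2^{-n}\,\Gamma^n\rho^{\,j-n/2}.\tag{2}$$

Let $\mathbb P_\pm$ be the law of $R=|Z+\delta|$ given the sign of $Z+\delta$, and let $\mathbb P_0$ be the law of $|Z|$. These are the members with parameters $a=\pm\delta$ and $a=0$ of the exponential family with density proportional to $e^{ar-r^2/2}$ on $r>0$.

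The density of $\mathbb P_+$ is at most $2\Phi'(r-\delta)$. By the Mills ratio bound, that of $\mathbb P_-$ is at most $(1+\delta)e^{-r^2/2}$. Both means are at most $1+\delta$. Splitting at $r=1$ gives

$$\mathbb E_\pm e^{|\log R|/2}\le3(1+\delta).\tag{3}$$

For $\delta\le1$, the same bounds show that $\log R$ has density at most $Ce^{-|\xi|}$ at $\xi$ under $\mathbb P_\pm$.

*Proof of Fact 2.* In the exponential family, the derivative of $\mathbb P(R>v)$ with respect to $a$ is $\operatorname{Cov}(\mathbb I\{R>v\},R)$. This is positive and continuous in $(a,v)$. Hence $\mathbb P_+(R>v)-\mathbb P_-(R>v)$ is positive for all $v>0$, and at least $c\bar\delta$ for $v\in[1,2]$. Integration by parts gives

$$\sigma_i^+-\sigma_i^-=\int_0^\infty\big[\mathbb P_+(R>v)-\mathbb P_-(R>v)\big]\frac{\varepsilon B(\mu_iv)}{4v}\,dv>0 .$$

The function $\xi\mapsto\log B(e^\xi)$ is $\varepsilon$-Lipschitz and vanishes at $0$. Restricting the integral to $[1,2]$ therefore gives the first bound. By Jensen's inequality and (3),

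$$B_i^\pm\le B(\mu_i)(4\ell)^{2\varepsilon}\le2B(\mu_i),\qquad B_i^\pm\ge e^{-\varepsilon(|t_i|+\mathbb E_\pm|\log R|)}\ge e^{-\varepsilon(|t_i|+\ell)}.\qquad∎$$

## B Proofs of Theorems

### B.1 Proof of Theorems 8 and 9

**A family of priors.** Fix $t^\circ\in\mathbb R^n$ and $b\in(0,1/2]$. Draw the $t_i$ independently with densities $\frac b2e^{-b|t_i-t_i^\circ|}$. In the coordinates $(S,x)$ the mixture density is

$$m_\delta=\theta^W(1-\theta)^{n-W}\prod_i\frac b2\,\mathbb E_{S_i}e^{-b|x_i-t_i^\circ-\log R|}>0 .$$

Let $m_{\rm alt}=m_\delta$ if $s=1$, and $m_{\rm alt}=(m_\delta+m_{-\delta})/2$ if $s=2$.

For $y\in\mathbb R$ put $f(\xi)=e^{b|y|-b|y-\xi|}$, so that $e^{-b|\xi|}\le f(\xi)\le e^{b|\xi|}$. We claim that

$$\big|\log\mathbb E_\pm f(\log R)-\log\mathbb E_0f(\log R)\big|\le C_0b\delta$$

for an absolute constant $C_0$. By (3) and Jensen's inequality, each logarithm is at most $2b\log(3+3\delta)$ in absolute value. This proves the claim for $\delta>1$, and bounds the expectations away from zero for $\delta\le1$. For $\delta\le1$, the densities of $\mathbb P_\pm$ and $\mathbb P_0$ differ by at most $C\delta(1+r)e^{r-r^2/2}$. Since $|f(\xi)-1|\le2be^{|\xi|/2}$, the claim follows.

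Consequently

$$m_{\rm alt}=L(W)\,e^{\zeta}\,m_0,\qquad|\zeta|\le C_0nb\delta,\tag{4}$$

where $L\le2^n$ is the likelihood ratio of the signs. By (2), $L(j)=\Gamma^n\rho^{j-n/2}$ if $s=1$, and $L(j)=\Gamma^n\cosh((j-n/2)\log\rho)$ if $s=2$.

**The maximin value.** A level-$\alpha$ test has $\int\phi\,m_0\le\alpha$. By (4) and the Neyman–Pearson lemma, its worst-case power is at most

$$\int\phi\,m_{\rm alt}\le e^{C_0nb\delta}\int\phi\,L(W)\,m_0\le e^{C_0nb\delta}\beta^S .$$

Letting $b\to0$ shows that $\phi^S$ is maximin. This is the usual Hunt–Stein argument.

**A stability inequality.** Let $k'=k$ if $p\le1/2$, and $k'=k-1$ otherwise. Put $\phi^\circ=\mathbb I\{W>k'\}^{[s]}$. The expectation of $|\phi^\circ-\phi^S|$ is $sd_n$ under the null, and at most $2^nsd_n$ under the alternative. In the settings of Theorems 8 and 9(a) we have $k'\ge n/2$, so

$$\gamma=\log\frac{L(k'+1)}{L(k')}>0 .$$

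Choose $b=\min\{1/2,\ \gamma/(4C_0n\delta)\}$ and $L_*=L(k')e^{\gamma/2}\le2^n$. By (4), the ratio $m_{\rm alt}/m_0$ is at least $L_*e^{\gamma/4}$ where $\phi^\circ=1$, and at most $L_*e^{-\gamma/4}$ where $\phi^\circ=0$. So $\phi^\circ$ is a Neyman–Pearson test between the mixtures. Furthermore, any level-$\alpha$ test $\phi$ with worst-case power at least $\beta^S-\Delta$ satisfies

$$(1-e^{-\gamma/4})\int|\phi-\phi^\circ|\,m_{\rm alt}\le\int(\phi^\circ-\phi)(m_{\rm alt}-L_*m_0)\le\Delta+2^{n+2}d_n .\tag{5}$$

*Proof of Theorem 9.* If $\alpha$ is natural, then $\phi^\circ=\phi^S$. The prior with $t^\circ=0$ is therefore least favorable, and (5) with $\Delta=0$ gives uniqueness.

If $\alpha$ is not natural, Lemma 6 gives an exact test with power above $\beta^S$ at every alternative. It has size $\alpha$ under every null mixture and power above $\beta^S$ under every alternative mixture. Hence no pair is least favorable. ∎

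*Proof of Theorem 8.* Constants may now depend on $h$. If $s=1$, then $\gamma=\log\rho$. If $s=2$, convexity of $\log\cosh$ gives $\gamma\ge\log\rho\cdot\tanh((k'-n/2)\log\rho)$. In both cases $\gamma\ge c\delta$, because $k'-n/2\ge c\sqrt n$. Hence $b\ge c/n$ and $1-e^{-\gamma/4}\ge c/\sqrt n$.

Given $\mu$, center the prior at $t_i^\circ=\log\mu_i$. By Jensen's inequality, the $i$-th factor in the product defining $m_\delta$ is at least $cb\,e^{-|x_i-t_i^\circ|}$. The corresponding factor in the density of $\mathbb P_{\delta,\mu}$ is at most $Ce^{-|x_i-t_i^\circ|}$. That density is therefore at most $(Cn)^nm_{\rm alt}$. Combine this with (5), the bound on $|\phi^\circ-\phi^S|$, and $n^n\le e^nn!$. ∎

### B.2 Proof of Theorem 11

The model for $(\mu_1,Y_1)$ is differentiable in quadratic mean at $\delta=0$, with score $Z$. This property is preserved under measurable maps, and the new score is the conditional expectation of the old one ([10]; [19, §25.5]). So the model for $Y_1$ has score $\psi(y)=\mathbb E(Z\mid\mu_1Z=y)$ and information $I_G$.

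A level-$\alpha$ test also has level $\alpha$ under the $G$-mixture. Local asymptotic normality [19, Thm. 7.2] and the Neyman–Pearson lemma bound its limiting average power by $\Pi(h\sqrt{I_G})$.

For attainment, the projection property of conditional expectation and the law of large numbers give

$$I(\mu)\ge\frac1n\sum_i\mathbb E\big[2Z\psi(\mu_iZ)-\psi(\mu_iZ)^2\,\big|\,\mu_i\big]\to I_G\quad\text{almost surely}.$$

Also $n^{-1}\|t\|_1$ converges almost surely to a finite limit. Apply Theorem 3(c). ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma 4

Exactness holds by construction. We use Hoeffding's inequalities [9], the Berry–Esseen theorem [4], and the following form of the Cramér–Feller theorem [6].

> There are absolute constants $c,C$ with this property. Let $\xi_i$ be independent and centered, with $\sum_i\operatorname{Var}\xi_i=1$ and $|\xi_i|\le b$. If $y\ge0$ and $b(1+y)\le c$, then
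> $$\Big|\log\frac{\mathbb P(\sum_i\xi_i>y)}{1-\Phi(y)}\Big|\le Cb(1+y)^3 .$$

**Part 1: conditioning on the magnitudes.** Given the magnitudes, the signs are independent with means $\tanh(\delta R_i)$. Fix magnitudes in $\mathcal A$. For $h\in\mathbb R$, let $\mathbb Q_h$ be the law of independent signs with means $\tanh(hR_i/\sqrt n)$. Let $D(h)$ be the expectation of $\phi^A-\phi^S$ under $\mathbb Q_h$. Then

$$g(\phi^A)=\mathbb E\big[D(\delta\sqrt n);\,\mathcal A\big].$$

We have $D(0)=0$, and $D$ is even if $s=2$.

The laws $\mathbb Q_h$ form an exponential family with statistic $n^{-1/2}\sum_iR_iS_i$. By Hoeffding's inequality, the $j$-th absolute central moment of this statistic is at most $C(\|R\|_2/\sqrt n)^j$ for $j\le3$. Differentiating the likelihood gives

$$|D^{(j)}(h)|\le C\big(\|R\|_2/\sqrt n\big)^j,\qquad j=1,2,3.\tag{6}$$

Hence $|D(\delta\sqrt n)|\le\min\{1,C(\delta\|R\|_2)^s\}$. By Cauchy–Schwarz, every event $\mathcal F\subset\mathcal A$ determined by the magnitudes satisfies

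$$\mathbb E\big[|D(\delta\sqrt n)|;\,\mathcal F\big]\le Cn\,\bar\delta^s\,\mathbb P(\mathcal F)^{1/2}.\tag{7}$$

**Part 2: accuracy of the weights.** Suppose $\|t\|_1\le n\ell^3$ and $\delta\le\eta^4$, and write $I=I(\mu)$. We show that there is an event $\mathcal E$, determined by the magnitudes, with $\mathbb P(\mathcal E^c)\le e^{-cn\eta^6}$, on which $\|R\|_2^2\le2n$ and

$$\frac1n\sum_i\hat w_i^2=I+O(\ell^{-2}),\qquad\frac1n\sum_i\hat w_iR_i=I+O(\ell^{-2}),\qquad\frac1n\sum_iR_i=\sqrt{\frac2\pi}+O(\ell^{-2}).\tag{8}$$

Let $X=t_U+\log|Z|$, with density $f$ and distribution function $F$. Put $w(x)=\mathbb E(|Z|\mid X=x)$ and $\nu=wf$. Then $I=\mathbb Ew(X)^2$ and $\mathbb Ew(X)^4\le3$. The functions $f$ and $\nu$ are averages of translates of $2e^\xi\Phi'(e^\xi)$ and $2e^{2\xi}\Phi'(e^\xi)$, so both are $C$-Lipschitz.

The substitution $v^2=r^2-y^2$ gives the classical Abel identity

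$$\sqrt{\frac2\pi}\int_y^\infty\frac{2r\,\Phi'(r)}{\sqrt{r^2-y^2}}\,dr=2\Phi'(y)=\mathbb E\big[|Z|;\,|Z|>y\big].$$

Averaging over the scales yields $\int_x^\infty\nu=\mathbb E\,\kappa(X-x)$. Convolving with $-K'$ then yields $(K*\nu)(x)=\mathbb E\,\tilde K(x-X)$. Since $\kappa-\sqrt{2/\pi}$ is integrable on $(0,\infty)$, the total variation of $\tilde K$ is at most $C(\|K'\|_1+\|K''\|_1)\le C\eta^{-2}$.

Define

$$\mathcal G=\{x:f(x)\ge\eta^{1/2}\},\qquad\bar w=\min(w,\ell),\qquad\bar R_i=\min(R_i,\ell^3).$$

Splitting at $|X|=\eta^{-1/4}$ gives $\mathbb P(X\notin\mathcal G)\le(2+\mathbb E|X|)\eta^{1/4}\le C\ell^{-7}$. Let $\mathcal E$ be the event on which the following hold:

* $\|R\|_2^2\le2n$;
* the empirical distribution function of the $x_i$ is uniformly within $\eta^3$ of $F$;
* the averages over $i$ of $\mathbb I\{x_i\notin\mathcal G\}$, $\bar w(x_i)^2$, $\bar w(x_i)\bar R_i$ and $\bar R_i$ are within $\eta$ of their null expectations.

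The law of each $R_i$ is within $\delta\le\eta^4$ of its null law in total variation, and the averaged quantities are bounded by $\ell^4$. Apply a Chernoff bound to the first condition. Apply Hoeffding's inequality to the third, and to the second at $O(\eta^{-3})$ quantiles of $F$. This gives $\mathbb P(\mathcal E^c)\le e^{-cn\eta^6}$.

On $\mathcal E$, integration by parts and the Lipschitz bounds show that, uniformly in $x$,

$$\frac1n\sum_jK(x-x_j)=f(x)+O(\eta),\qquad\frac1n\sum_j\tilde K(x-x_j)=\nu(x)+O(\eta).$$

On $\mathcal G$, the second divided by the first is within $C\eta^{1/2}(1+w)$ of $w$. After clipping, $|\hat w_i-\bar w(x_i)|\le C\eta^{1/2}\ell$ for $x_i\in\mathcal G$; here we use that both numbers equal $\ell$ if $w(x_i)>2\ell$. Therefore

$$\frac1n\sum_i\big(\hat w_i-\bar w(x_i)\big)^2\le C\eta\ell^2+C\ell^{-5}\le C\ell^{-5}.$$

Since $\mathbb Ew^4\le3$, both $\mathbb E\bar w(X)^2$ and $\mathbb E[\bar w(X)|Z|]=\mathbb E[\bar w(X)w(X)]$ equal $I+O(\ell^{-2})$. The truncation of $R_i$ costs $n^{-1}\sum_i(R_i-\bar R_i)\le2\ell^{-3}$ on $\mathcal E$, and at most $\ell^{-3}$ in null expectation. These estimates and Cauchy–Schwarz give (8).

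**Part 3: there is no loss on $\mathcal A\cap\mathcal E$.** Fix magnitudes in $\mathcal A\cap\mathcal E$. We show that $D(h)\ge0$ for $0\le h\le\eta^4\sqrt n$. Put

$$\lambda_0=\ell/\sqrt n,\qquad\vartheta=\lambda_0(1+h)^3 .$$

Note that $\lambda_0(1+h)\to0$ uniformly in this range.

Both $T$ and $T_S=n^{-1/2}\sum_iS_i$ have the form $\sum_ia_iS_i$, with $\|a\|_2=1$ and $0\le a_i\le C\lambda_0$. For such a statistic let $e=n^{-1/2}\sum_ia_iR_i$. By (8) and the definition of $\mathcal A$, the two values of $e$ satisfy

$$e_T=\sqrt I+O(\ell^{-2}),\qquad e_S=\sqrt{2/\pi}+O(\ell^{-2}),\qquad e_T-e_S\ge c/\ell .\tag{9}$$

Order the observations by decreasing magnitude. Hoeffding's maximal inequality gives $\mathbb Q_0(\mathcal R)\le2e^{-\ell^2/2}$. By Berry–Esseen, the critical values of both tests are therefore $z+O(\lambda_0)$.

Since $|\tanh u-u|\le u^2$, the statistic $\sum_ia_iS_i$ has mean $he+O(\lambda_0h^2)$ and variance $1+O(\lambda_0^2h^2)$ under $\mathbb Q_h$. A threshold $y=\pm z+O(\lambda_0)$ thus has standardized value $\pm z-he+O(\lambda_0(1+h)^2)$. Use Cramér–Feller when this value is below $-1$, and Berry–Esseen otherwise. Since $\Phi'(u)/\Phi(u)\le C(1+|u|)$, we obtain

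$$\mathbb Q_h\Big(\sum_ia_iS_i\le y\Big)=\Phi(\pm z-he)\exp\{O(\vartheta)\}.\tag{10}$$

The same holds with strict inequality, as we see by moving $y$ by $\lambda_0$.

Let $\Lambda=1-\Pi$, and let $A_T$ and $A_S$ be the acceptance probabilities of $\phi^A$ and $\phi^S$ under $\mathbb Q_h$. We claim that

$$A_T\le\Lambda(he_T)\exp(C\vartheta),\qquad A_S\ge\Lambda(he_S)\exp(-C\vartheta).\tag{11}$$

For $s=1$ this follows from (10), because $T^*\ge T$. For $s=2$, we have $c\,\Phi(z-a)\le\Lambda(a)\le\Phi(z-a)$ for $a\ge0$. If $\vartheta$ is below a small constant, subtract the two cases of (10).

Otherwise, constant factors can be absorbed into $\exp(C\vartheta)$. The upper bound then follows from $\mathbb Q_h(|T|\le y)\le\mathbb Q_h(T\le y)$. The lower bound follows from $\mathbb Q_h(|T_S|<y)\ge c\,\mathbb Q_h(T_S<y)$. This last inequality holds at $h=0$. It persists for $h>0$ because $\mathbb Q_h(W=j)/\mathbb Q_0(W=j)$ is nondecreasing in $j$, being proportional to the average over $j$-subsets of a product of odds that are all at least one. This proves (11).

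Next, for $a\ge0$,

$$-(\log\Lambda)'(a)\ge c\,\big(a+\mathbb I\{s=1\}\big).$$

For $s=1$ this is the Mills ratio bound. For $s=2$, the derivative vanishes at $0$, and $-(\log\Lambda)''(a)$ is one minus the variance of $\mathcal N(a,1)$ conditioned on $[-z,z]$. That variance is continuous, less than one, and tends to zero as $a\to\infty$, so it is bounded away from one.

Combining this with (9) and (11) gives

$$\log(A_S/A_T)\ge c\,(h^s+h^2)/\ell-C\lambda_0(1+h)^3 .$$

Let $h_0=n^{-1/5}$. For $h_0\le h\le\eta^4\sqrt n$, the second term is at most half the first. Hence $D(h)=A_S-A_T>0$ in this range, and $D(h_0)\ge c\,h_0^s/\ell$. For $0<h<h_0$, Taylor's formula at zero and (6) give

$$\frac{D(h)}{h^s}=\frac{D(h_0)}{h_0^s}+O(h_0)>0 .$$

**Part 4: the bound on the loss.** There are three cases.

*Case 1: $\|t\|_1\le n\ell^3$ and $\delta\le\eta^4$.* By Part 3 and (7),

$$-g(\phi^A)\le Cn\,\bar\delta^se^{-cn\eta^6}.$$

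This suffices, because $\Gamma^nV(\mu)\ge\exp(-Cn\eta^8)$ by (1).

*Case 2: $\|t\|_1\le n\ell^3$ and $\eta^4<\delta\le\ell$.* Here we use $-g(\phi^A)\le\mathbb P(\mathcal R^c)$. For this case only, define $\sigma$ and $B$ with $\varepsilon=\ell^{-3}$. Jensen's inequality gives $\bar B\ge e^{-1}$, so by Fact 2,

$$u:=\frac1{4n}\sum_i(\sigma_i^+-\sigma_i^-)\in\big[c\,\ell^{-3}\eta^4,\ \tfrac14\big].$$

On $\mathcal R^c$ we have $\sum_iS_i\le\ell\sqrt n$. Integrating the defining sums against $d\sigma(y)$ also gives $\sum_iS_i\sigma(|Y_i|)\le\ell\sqrt n$ there. Moreover,

$$\mathbb E\,e^{-S_i\left(\frac12\log\rho+u\sigma(|Y_i|)\right)}=\frac\Gamma2\Big(\mathbb E_+e^{-u\sigma(\mu_iR)}+\mathbb E_-e^{u\sigma(\mu_iR)}\Big)\le\Gamma\Big(1-\frac u2(\sigma_i^+-\sigma_i^-)+u^2\Big).$$

Multiplying over $i$ and applying Markov's inequality gives

$$\mathbb P(\mathcal R^c)\le\Gamma^n\exp\big(C\ell^3\sqrt n-nu^2\big)\le\Gamma^n\exp\big(-cn\ell^{-6}\eta^8\big).$$

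This suffices, because $\bar\delta^sV(\mu)\ge\eta^8\exp(-2n\ell^3\eta^9)$.

*Case 3: $\|t\|_1>n\ell^3$ and $\delta\le\ell$.* On $\mathcal A$ we have $\sum_i|\log R_i|\ge\|t\|_1-2n\ell^2$. By (3),

$$\mathbb P(\mathcal A)\le(4\ell)^n\exp\big(n\ell^2-\|t\|_1/2\big)\le e^{-\|t\|_1/3}.$$

Then (7) gives $-g(\phi^A)\le Cn\bar\delta^se^{-\|t\|_1/6}$. Since $\Gamma^n\ge e^{-Cn\ell^2}$, this is at most $\bar\delta^s\Gamma^nV(\mu)$.

**Part 5: efficiency.** Let $\delta=h/\sqrt n$ with $h$ fixed, and let $\|t\|_1\le n\ell^2$. With probability tending to one uniformly in $\mu$, the event $\mathcal E$ occurs and $\|x\|_1\le2n\ell^2$. Fix such magnitudes.

Suppose $\mathcal A$ occurs. The likelihood ratio $d\mathbb Q_h/d\mathbb Q_0$ has second moment $\prod_i(1+\tanh^2(\delta R_i))\le e^{2h^2}$, so $\mathbb Q_h(\mathcal R)\to0$. By (9) and (10), the conditional power is $\Pi(h\sqrt I)+o(1)$.

Suppose $\mathcal A$ does not occur. Then (8) forces $I=2/\pi+o(1)$. The sign test is used, and by Berry–Esseen its conditional power is $\Pi(h\sqrt{2/\pi})+o(1)$. This proves (c). ∎

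### C.2 Proof of Lemma 5

The one-sided sign test equals $p\,\mathbb I\{W>k-1\}+(1-p)\,\mathbb I\{W>k\}$. So it suffices to compare $\psi_{k'}^{[s]}$ with $\mathbb I\{W>k'\}^{[s]}$ for each $k'$. Since $\psi_{k'}$ vanishes on $\{W\le n/2\}$, the function $\psi_{k'}^{[2]}$ is a test.

**Exactness.** Let $\pi_1,\dots,\pi_m$ and $\pi_1',\dots,\pi_m'$ be the indices of the selected positive and negative observations. Fix the magnitudes and let the signs be uniform. Given either relevant value of $W$, the list $(\pi,\pi')$ is a uniformly random list of $2m$ distinct indices. Thus $H(y,y')$ given $W=k'$ has the same mean as $H(y',y)$ given $W=k'+1$. Since $\frac{n-k'}{k'+1}\binom n{k'}=\binom n{k'+1}$, the rejection probability added equals that removed.

**A formula for the gain.** Under the alternative the signs are i.i.d., so given $W$ the list $(\pi,\pi')$ is again uniform. Write $\operatorname{Ave}$ for the average over this list. Given the signs, the magnitudes are independent. Hence the means of $H(y,y')$ and $H(y',y)$, given either value of $W$, are

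$$A=\sum_jv_j\operatorname{Ave}\prod_{i\le j}\sigma^+_{\pi_i}\big(1-\sigma^-_{\pi'_i}\big)\prod_{i>j}B^+_{\pi_i}B^-_{\pi'_i},$$

$$A'=\sum_jv_j\operatorname{Ave}\prod_{i\le j}\sigma^-_{\pi_i}\big(1-\sigma^+_{\pi'_i}\big)\prod_{i>j}B^+_{\pi_i}B^-_{\pi'_i}.$$

In the $j$-th term of $A'$ we exchanged $\pi_i$ and $\pi_i'$ for $i\le j$, which preserves the uniform law. The one-sided gain is

$$\binom n{k'+1}\theta^{k'}(1-\theta)^{n-k'}(A-\rho A').$$

Replacing $\delta$ by $-\delta$ exchanges $A$ with $A'$ and $\theta$ with $1-\theta$. This multiplies the expression by $-\rho^{-(2k'+1-n)}$. The two-sided gain therefore has the extra factor $1-\rho^{-(2k'+1-n)}$, which lies in $[c\bar\delta,\,Cn\bar\delta]$. By (1) and (2), the gain in both cases equals $J\cdot(A-\rho A')$, where

$$c\,n^{-1/2}\,\bar\delta^{s-1}\Gamma^n\le J\le2^n\,\bar\delta^{s-1}\Gamma^n .\tag{12}$$

**A polynomial with nonnegative coefficients.** We have $\sigma=\sigma^2+B/4$ and $1-\sigma=(1-\sigma)^2+B/4$. Define

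$$u_i(\xi)=\mathbb E_+\big[\sigma(\mu_iR)^2\big]+\xi B_i^+/4,\qquad\tilde u_i(\xi)=\mathbb E_-\big[(1-\sigma(\mu_iR))^2\big]+\xi B_i^-/4 .$$

Then $\sigma_i^+=u_i(1)$ and $1-\sigma_i^-=\tilde u_i(1)$. By Fact 2 there is $q=1-c\,\varepsilon\bar\delta\in(0,1)$ such that

$$\sigma_i^-\le u_i(q),\qquad1-\sigma_i^+\le\tilde u_i(q)\qquad\text{for all }i.$$

Since $\log\rho\le C\ell^2\bar\delta$ and $N\ge\ell^3/\varepsilon$, we have

$$q^N\le\rho^{-2},\qquad4^N\ge2\rho .\tag{13}$$

It follows from the previous relations that $A=\Psi(1)$ and $A'\le\Psi(q)$, where

$$\Psi(\xi)=\sum_jv_j\operatorname{Ave}\prod_{i\le j}u_{\pi_i}(\xi)\,\tilde u_{\pi'_i}(\xi)\prod_{i>j}B^+_{\pi_i}B^-_{\pi'_i}.$$

The law of $(\pi,\pi')$ is invariant under separate permutations of its two halves. Expanding the products therefore gives

$$\Psi(\xi)=\sum_{j=0}^{m-1}\ \sum_{0\le a,b\le j}v_j\binom ja\binom jb\Big(\frac\xi4\Big)^{2j-a-b}M_{ab},\tag{14}$$

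where

$$M_{ab}=\operatorname{Ave}\prod_{i\le a}u_{\pi_i}(0)\prod_{i>a}B^+_{\pi_i}\prod_{i\le b}\tilde u_{\pi'_i}(0)\prod_{i>b}B^-_{\pi'_i}.$$

The key point is that $M_{ab}$ does not depend on $j$. All its factors lie in $[0,1]$, and one of them is $B^+_{\pi_m}$, because $a<m$. So Fact 2 gives

$$0\le M_{ab}\le2\bar B,\qquad M_{00}\ge e^{-\varepsilon(\|t\|_1+n\ell)}.\tag{15}$$

The factor $(j!)^{-2}$ in $v_j$ cancels the numerators of the binomial coefficients in (14). Recalling that $\lambda/4=6N$, we obtain

$$A-\rho A'\ge e^{-2\lambda}\sum_{a,b}\frac{\lambda^{a+b}}{a!\,b!}\,M_{ab}\,\Sigma_{ab},\tag{16}$$

where

$$\Sigma_{ab}=\sum_{j=\max(a,b)}^{m-1}\omega_j\big(1-\rho\,q^{2j-a-b}\big),\qquad\omega_j=\frac{(6N)^{2j-a-b}}{(j-a)!\,(j-b)!}.$$

**The inner sums are nonnegative away from the truncation.** Call $j$ *short* if $2j-a-b<N$. By (13), the factor $1-\rho q^{2j-a-b}$ is at least $1-\rho^{-1}$ when $j$ is not short. It is always at least $-\rho(1-\rho^{-1})$.

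Suppose $j_*:=\max(a,b)+2N\le m-1$. If $|a-b|\ge N$, no index is short, so $\Sigma_{ab}\ge0$. If $|a-b|<N$, then for $\max(a,b)\le j<j_*$,

$$\frac{\omega_{j+1}}{\omega_j}=\frac{36N^2}{(j+1-a)(j+1-b)}\ge4 .$$

Every short index is less than $j_*-N$, so the short weights sum to at most $4^{-N}\omega_{j_*}$. By (13),

$$\Sigma_{ab}\ge(1-\rho^{-1})(1-\rho\,4^{-N})\,\omega_{j_*}\ge\tfrac12(1-\rho^{-1})\,\omega_{j_*}>0 .$$

This applies to $a=b=0$, because $N$ is polylogarithmic in $n$. In that case $\omega_{j_*}\ge\omega_0=1$.

**The remaining terms are factorially small.** The other terms of (16) have $j\ge\max(a,b)\ge m-2N$. By (14) and (15), their total is at least

$$-2\rho(1-\rho^{-1})\,\bar B\,4^m\sum_{j=m-2N}^{m-1}v_j .$$

Since $n-2(m-2N)=O(\sqrt n)$, we have

$$\big((m-2N)!\big)^2\ge2^{-n}(2m-4N)!\ge C^{-n}n!\,.$$

The last sum of the $v_j$ is therefore at most $(C\lambda)^n/n!$. Using $\rho\le2^n$ and $\lambda\le\ell^C$, we conclude that

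$$A-\rho A'\ge(1-\rho^{-1})\Big(\tfrac12e^{-2\lambda-\varepsilon(\|t\|_1+n\ell)}-\frac{\ell^{Cn}}{n!}\,\bar B\Big).$$

Multiply by $J$. Apply the lower bounds in (1) and (12) to the positive term, and the upper bounds to the negative term. Finally, since $\varepsilon\ell\le\eta^9/2$ and $\lambda+\log n=o(n\eta^9)$,

$$c\,n^{-1/2}e^{-2\lambda-\varepsilon(\|t\|_1+n\ell)}\ge nV(\mu).$$

This proves the lemma. ∎

### C.3 Proof of Lemma 6

In both settings of the lemma $0<k<n$, so the two draws are possible. The modified rejection probability lies in $[0,1]$. For $s=2$ the two tails are disjoint, because $k>n/2$.

Fix the magnitudes and let the signs be uniform. Given $W=k$, the selected indices form a uniformly random ordered pair. Hence $\sigma(y)-\sigma(y')$ has mean zero, and the test is exact.

Under the alternative, each selected index is uniform given $W=k$. By (2), the one-sided gain is

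$$d_n\,\Gamma^n\rho^{\,k-n/2}\cdot\frac1n\sum_i(\sigma_i^+-\sigma_i^-).$$

Replacing $\delta$ by $-\delta$ multiplies this by $-\rho^{-(2k-n)}$. The two-sided gain therefore has the extra factor $1-\rho^{-(2k-n)}\ge c\bar\delta$. Both claims now follow from Fact 2. ∎
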